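\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\Cp}{\mathcal{C}_p}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{Polynomial Pruning via the Variational Schatten-$p$ Quasi-Norm: Shared Factors, Surfaces, and Edges in Odd Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank tensor models describe images, volumes and fields by sums of rank-one components, and the variational Schatten-$p$ quasi-norm is used to keep these sums short. This penalty dominates the Schatten-$p$ quasi-norm of every unfolding, which limits how much can be pruned. We prove that this is the only obstruction to a polynomial saving for order-$D$ sums whose components share factors according to a fixed pattern. If no unfolding splits the pattern and $0<p<2/D$, every such sum of $N$ bounded components can be rewritten exactly with $O(N^{1-c})$ components and penalty $O(N^{1-c})$. There are two consequences. First, any $n\times n\times n$ array supported within a bounded number of voxels of a fixed compact $C^2$ surface has CP rank $O(n^{2-c})$, whatever its values. Second, in every odd dimension $D\ge5$, a piecewise smooth function with a smooth edge can be fitted to squared error $\varepsilon$ with $O(\varepsilon^{-D/2+c})$ components. This beats the wave packet rate $\varepsilon^{-D/2}$, although for generic edges wave packets have optimal rank in even dimensions and optimal nuclear norm in all dimensions $D\ge4$. With $p<2/D$ and a suitable penalty weight, global minimizers of penalized least squares attain the improved rate, however much the rank is overspecified. The exponents $c>0$ that we obtain are small.
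\end{abstract}

\section{Introduction}
Images, videos, volumes and radiance fields are functions of several variables, and a common way to store or recover them is a CANDECOMP/PARAFAC (CP) model, that is, a sum of products of univariate factors \cite{tensorf,lrtfr,cheng}. The size of the model is governed by its number of components. This number is not known in advance, so one starts with too many components and lets a penalty remove some of them.

The variational Schatten-$p$ quasi-norm is a penalty designed for this purpose \cite{fan}. Cheng et al.\ \cite{cheng} apply it to CP tensor functions. They prove that it dominates the Schatten-$p$ quasi-norm of every unfolding, and they report that small values of $p$ perform better than the nuclear norm $p=1$. Their work raises two questions. When no unfolding forces a model to be large, can it really be made much smaller? And on data with edges, does a small $p$ change the growth rate of the model, or only a constant?

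Discarding small components does not settle either question. Near an edge in $D$ variables, the standard expansion at squared error $\varepsilon$ uses about $\varepsilon^{-D/2}$ wave packets of comparable weight. These components do have one redundancy, since many of them use the same factor in a given mode. We show how to turn such sharing into a polynomial saving. Many components are added together mode by mode, and the resulting cross terms are subtracted at a lower cost. Our contributions are as follows:
\begin{itemize}
\item We characterize the sharing patterns for which every sum admits a polynomial saving, both in rank and in the Schatten-$p$ penalty with $p<2/D$. They are exactly the patterns that no unfolding splits. The nuclear norm admits no such saving once every index occurs in at least two modes.
\item We deduce that arbitrary values placed near a compact $\ell$-dimensional $C^2$ manifold in an $n^D$ grid have CP rank $O(n^{\ell-c})$ when $\ell>D/2$. This includes textured surfaces in three dimensions, and the condition on $\ell$ cannot be weakened.
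\item For odd $D\ge5$, we prove that smooth edges need only $O(\varepsilon^{-D/2+c})$ components. The penalty improves by a power for every $p<2/D$, whereas for generic edges it does not improve at $p=1$.
\item For the same dimensions and $p<2/D$, we prove that global minimizers of the suitably weighted model prune themselves to this size.
\end{itemize}

\section{RELATED WORK}
\subsection{Schatten-$p$ Quasi-Norm and Pruning}
Friedland and Lim \cite{fl} study the tensor nuclear norm. Variational forms of the Schatten-$p$ quasi-norm appear in \cite{giampouras} for matrices and in \cite{fan} for CP decompositions, where generalization bounds are also proved. The unfolding inequality of \cite{cheng} bounds the penalty from below. Our results concern the opposite direction, the existence of decompositions with a small penalty.

\subsection{Low-Rank Representation of Edges}
In two variables, Yi et al.\ \cite{yi} prove a lower bound of order $1/R$ on the squared error of rank-$R$ approximations to a rotated square. Ashtari et al.\ \cite{futon} relate the rank of an oblique edge to its width. In more variables, the wave packets of C\'ordoba and Fefferman \cite{cf} give the rate $\varepsilon^{-D/2}$, and we know of no better published rate for general smooth edges with $D\ge5$. Our lower bound for the nuclear norm is a phase space argument in the spirit of Christ \cite{christ}. It uses a simple inequality of nonlinear Loomis--Whitney type, as studied in \cite{bcw}.

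\subsection{Tensor Rank and Fast Matrix Multiplication}
With unit coefficients and orthonormal factors, our sums are the hypergraph tensors of \cite{vc}. The triangle gives matrix multiplication, where the saving in rank is Strassen's theorem \cite{strassen}. The closest earlier result is that of Christandl and Zuiddam \cite{cz}, who obtain a saving for every odd cycle; see also \cite{cvz}. Alman and Li \cite{al} give general speedups for Kronecker powers of third-order tensors. Derksen \cite{derksen} shows that the nuclear norm of matrix multiplication is attained by the naive decomposition.

Adding factors and then correcting the cross terms is Pan's trilinear aggregation \cite{pan}. We aggregate polynomially many randomly aligned blocks, and we treat the cross terms by induction on the number of modes. This provides two features that edges require. The coefficients are arbitrary, so the tensor need not be a Kronecker power. Also, every index may occur in three or more modes, so the pattern need not contain an odd cycle of two-element sets.

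\section{THE PROPOSED METHOD}
\subsection{Preliminaries}
We write $[D]=\{1,\dots,D\}$, with $D\ge2$. The notation $A\lesssim B$ means $A\le CB$ for a constant $C$ independent of the size and accuracy parameters, and $A\asymp B$ means that both inequalities hold. Factors lie in Hilbert spaces, such as $\R^n$ or $L^2(\R)$, and $\|\cdot\|$ is the Hilbert norm. The unfolding of $\T$ along $\fD\subset[D]$ is $\mathbf{T}_{(\fD)}$.

\begin{definition}
A CP decomposition is a finite sum $\T=\sum_{r=1}^R\bu_r^{(1)}\circ\cdots\circ\bu_r^{(D)}$. Its weights are $s_r=\prod_d\|\bu_r^{(d)}\|$, and its penalty is $\sum_rs_r^p$, where $0<p\le1$. The CP rank is the least possible $R$. Taking infima over decompositions, we set
\[
\|\T\|_{S_p}^p=\inf\sum_rs_r^p,\qquad \Cp(\T)=\inf\sum_r\max(1,s_r)^p .
\]
\end{definition}
The cost $\Cp$ controls the number of components and the penalty at the same time. It is subadditive, and it does not increase when a contraction is applied to a mode. Theorem 1 of \cite{cheng} states that every decomposition and every unfolding satisfy
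\begin{equation}\label{eq:unfold}
\|\mathbf{T}_{(\fD)}\|_{S_p}^p\le\sum_rs_r^p\le\frac1D\sum_{r,d}\|\bu_r^{(d)}\|^{pD}.
\end{equation}
The last expression is the variational penalty. It equals the middle one when the factors of each component have equal norms.

We allow complex factors in the proofs. The real part of a complex component is a sum of at most $2^D$ real components of no larger weight, so all results also hold with real factors for real data.

\subsection{Pruning Sums with Shared Factors}
\begin{definition}
A pattern is a family $\cE$ of $L\ge1$ subsets of $[D]$. Each $E\in\cE$ carries an index $i_E\in[n]$, and mode $d$ sees this index if $d\in E$. An $\cE$-sum of size $n$ is a tensor
\[
\T=\sum_{i\in[n]^{\cE}}w_i\,\bu^{(1)}(i)\circ\cdots\circ\bu^{(D)}(i),\qquad |w_i|\le1,\quad\|\bu^{(d)}(i)\|\le1,
\]
in which $\bu^{(d)}(i)$ depends only on the indices that $d$ sees. The sum is standard if $|w_i|=1$ and, in each mode, the factors are orthonormal as the indices seen by that mode vary. A set $\fD\subset[D]$ splits $\cE$ if every $E\in\cE$ meets both $\fD$ and its complement.
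\end{definition}

\begin{theorem}\label{th:pattern}
Let $\cE$ be a pattern with $L$ members.
\begin{itemize}
\item[(a)] If some $\fD$ splits $\cE$, every standard $\cE$-sum of size $n$ has rank $n^L$ and $\|\T\|_{S_p}^p=n^L$ for all $0<p\le1$.
\item[(b)] If no $\fD$ splits $\cE$ and $0<p<2/D$, there are $c,C>0$, depending only on $D$, $\cE$ and $p$, such that every $\cE$-sum of size $n$ satisfies
\[
\Cp(\T)\le Cn^{L-c}.
\]
\item[(c)] If $|E|\ge2$ for all $E\in\cE$, every standard $\cE$-sum of size $n$ has $\|\T\|_{S_1}=n^L$. If $|E|\ge3$ for all $E\in\cE$, every decomposition attaining this value has at least $n^L$ components.
\end{itemize}
\end{theorem}
All proofs are in the supplementary material. Part (b) is the main result, and it is a converse to the use of \eqref{eq:unfold} in part (a). As an example, take all ten triples in $[5]$. One side of any bipartition contains a triple, so this pattern is not split. A standard sum needs all $n^{10}$ components to minimize the nuclear norm, yet $O(n^{10-c})$ components represent it exactly, with a polynomially smaller penalty for $p<2/5$.

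\subsection{Tensors Supported near a Manifold}
Sharing patterns arise from geometry. Suppose components are indexed by the points of a manifold. A tangent direction along which some modes stay fixed then acts as an index that those modes do not see. In the next theorem each mode is indexed by $\Z^b$. Voxel grids have $b=1$, and wave packets have $b=2$.

\begin{theorem}\label{th:manifold}
Let $\ell>b\lfloor D/2\rfloor$ and $0<p<2/D$. There are $c,C>0$, depending only on $D,b,\ell,p$, with the following property. Let $n,\Delta\ge1$, and let $\pi:[0,1]^\ell\to(\R^b)^D$ be a $C^2$ map whose first and second partial derivatives are bounded by $\Delta$. Let $\T$ be an array indexed by $(\Z^b)^D$ whose entries have modulus at most $1$ and vanish at distance greater than $\Delta$ from $n\pi([0,1]^\ell)$. Then
\[
\Cp(\T)\le C\Delta^{bD}n^{\ell-c}.
\]
\end{theorem}
Take $D=3$, $b=1$ and $\ell=2$, and cover a compact $C^2$ surface by finitely many charts. At resolution $n$, the voxels along the surface can hold about $n^2$ unrelated values, but the CP rank of the array is always $O(n^{2-c})$.

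The condition on $\ell$ is necessary. If $\ell\le b\lfloor D/2\rfloor$, let $\pi$ copy its argument into each of two disjoint groups of $\lfloor D/2\rfloor$ modes, with all remaining coordinates zero. The indicator of the lattice points in $n\pi([0,1]^\ell)$ has an unfolding that contains an identity matrix of size at least $n^\ell$.

\subsection{Tensor Functions with Edges}
\begin{definition}
An edge function is $f=a_0+a\mathbf{1}_\Omega$, where $a_0,a\in C_c^\infty(\R^D)$ are real and $\Omega\subset\R^D$ is a domain with smooth boundary. Among all $g$ of finite CP rank with $\|f-g\|^2\le\varepsilon$, let $R(\varepsilon)$ be the least rank, and let $N_p(\varepsilon)$ be the infimum of $\|g\|_{S_p}^p$.
\end{definition}
Lower bounds must exclude special edges, such as coordinate hyperplanes. A condition at one point is enough.

\begin{definition}\label{def:nondeg}
Near a point of $\partial\Omega$ where $a\ne0$, write $\partial\Omega$ as $x_D=\varphi(x_1,\dots,x_{D-1})$ after permuting coordinates. Let $\mathbf h$ and $\mathbf H$ be the gradient and Hessian of $\varphi$ at that point. We call $f$ nondegenerate if some such point and permutation satisfy the following.
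\begin{itemize}
\item For $D=2m$, the $m\times m$ matrix with columns $\mathbf h_{[m]}$ and $\mathbf H_{[m],j}$, $m<j<D$, is invertible.
\item For $D=2m+1$, there are two $m$-element sets $\fD\subset[2m]$ for which $\mathbf H_{\fD,\bar\fD}$ is invertible and the numbers
\[
\kappa_\fD=\mathbf h_{\bar\fD}^T(\mathbf H_{\fD,\bar\fD})^{-1}\mathbf h_\fD
\]
are different. Here $\bar\fD=[2m]\setminus\fD$.
\end{itemize}
\end{definition}
For $D\ge4$, this condition holds outside a proper algebraic set of pairs $(\mathbf h,\mathbf H)$. The even case is clear. In the odd case take $\fD=[m]$ and $\fD'=[m-1]\cup\{m+1\}$. Then $\kappa_{\fD'}$ depends on $\mathbf H_{1m}$, while $\kappa_\fD$ does not.

Put
\[
\beta(p)=\frac D2-\frac{p(D+2)}4 .
\]
Thus $\varepsilon^{-\beta(p)}$ is the penalty of $\varepsilon^{-D/2}$ orthogonal components of equal weight and total energy $\varepsilon$. The following benchmark is a routine consequence of wave packet analysis, and we claim no novelty for it. All bounds are for small $\varepsilon$, with constants depending on $f$ and $p$.

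\begin{proposition}\label{pr:base}
For $D\ge4$ and $0<p\le1$, every edge function has $R(\varepsilon)\lesssim\varepsilon^{-D/2}$ and $N_p(\varepsilon)\lesssim\varepsilon^{-\beta(p)}$. If $D$ is even and $f$ is nondegenerate, both bounds are sharp up to constants.
\end{proposition}

In odd dimensions, whether the benchmark is sharp depends on $p$.

\begin{theorem}\label{th:edge}
Let $D\ge5$ be odd.
\begin{itemize}
\item[(a)] For $0<p<2/D$ there is $c=c(D,p)>0$ such that every edge function has a CP approximation with squared error at most $\varepsilon$, with $O(\varepsilon^{-D/2+c})$ components, and with penalty $O(\varepsilon^{-\beta(p)+c})$.
\item[(b)] Every nondegenerate edge function has $N_1(\varepsilon)\asymp\varepsilon^{-\beta(1)}$ and $R(\varepsilon)\gtrsim\varepsilon^{-(D-1)/2}$.
\end{itemize}
\end{theorem}
Parity enters through a dimension count. The wave packets of an edge form a $D$-dimensional family, with $D-1$ positions along the edge and one normal frequency. Each mode sees two parameters, a position and a frequency. Theorem~\ref{th:manifold} therefore applies when $D>2\lfloor D/2\rfloor$, which means that $D$ is odd.

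\subsection{Component Bound for the Regularized Model}
Consider the model with a predefined rank $R$ and unrestricted factors in $L^2(\R)$:
\begin{equation}\label{eq:model}
\min_{\{\bu_r^{(d)}\}}\ \Big\|f-\sum_{r=1}^R\bu_r^{(1)}\circ\cdots\circ\bu_r^{(D)}\Big\|^2+\frac\gamma D\sum_{r,d}\|\bu_r^{(d)}\|^{pD}.
\end{equation}

\begin{corollary}\label{co:model}
Let $D\ge5$ be odd, $0<p<2/D$, and let $f$ be an edge function. Take $c$ from Theorem~\ref{th:edge}(a), $\gamma=\varepsilon^{1+\beta(p)-c}$, and $R\ge C\varepsilon^{-D/2+c}$ with $C=C(f,p)$ large enough. Then \eqref{eq:model} has a global minimizer. Every global minimizer has squared error $O(\varepsilon)$ and only $O(\varepsilon^{-D/2+c})$ nonzero components, uniformly in $R$.
\end{corollary}

\section{DISCUSSIONS}
\subsection{Influences of the Exponent $p$}
The condition $p<2/D$ says that the power $pD$ in the variational penalty is smaller than the power $2$ of ordinary weight decay. In the proof, adding $M$ components mode by mode with random signs gives one component of weight about $M^{D/2}$. Its penalty $M^{pD/2}$ is below $M$ precisely in this range. We do not know whether Theorem~\ref{th:pattern}(b) or Theorem~\ref{th:edge}(a) extends to $2/D\le p<1$.

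\subsection{Influences of the Predefined Rank $R$}
Corollary~\ref{co:model} shows that overspecifying $R$ does not affect the bound on the number of surviving components. It is a statement about global minimizers. It does not cover a particular network or optimizer, or the additional Jacobian term of \cite{cheng}.

\subsection{Size of the Saving}
The induction gives computable but very small exponents $c$. For nondegenerate edges in odd dimensions $D\ge5$, the exact rank exponent remains open between $(D-1)/2$ and $D/2-c$. In the simplest geometric case, a direct calculation gives an explicit value.

\begin{proposition}\label{pr:plane}
Every $n\times n\times n$ array supported on a plane $i+j+k=\mathrm{const}$ has CP rank $O(n^{1.93})$.
\end{proposition}

\section{Conclusion}
For sums with a fixed pattern of shared factors and $p<2/D$, the unfoldings decide whether a polynomial saving is always available. The saving applies to arbitrary values on $C^2$ surfaces in three dimensions and to smooth edges in odd dimensions $D\ge5$. For nondegenerate edges in these dimensions, the wave packet expansion is optimal up to constants for the nuclear norm, but it is suboptimal by a power both for the rank and for the Schatten-$p$ penalty with $p<2/D$.

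\section*{Supplementary Material}
\subsection*{A. Proof of Theorem~\ref{th:pattern}}
\emph{Part (a).} The modes in $\fD$ together see every index, so their $n^L$ products are orthonormal. The same holds for the complementary modes. Hence $\mathbf T_{(\fD)}$ has $n^L$ singular values equal to $1$. This bounds the rank from below, and \eqref{eq:unfold} bounds the penalty from below. The given decomposition attains both bounds.

\emph{Part (b).} Fix $p<2/D$, so that $p<1$. We prove the statement for patterns on any nonempty set of modes $V\subset[D]$, by induction on $v=|V|$. After padding with zeros, we may assume $n=2^k$. The goal is then $\Cp(\T)\lesssim2^{Lk}\theta^k$ for some $\theta<1$.

Suppose first that some $E\in\cE$ has $|E|\le1$, as is always the case when $v=1$. With the other indices fixed, the sum over $i_E$ has rank at most one and norm at most $n$. Thus $\Cp(\T)\le n^{L-1+p}$, as required.

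Otherwise $v\ge2$. For a nonempty proper subset $Y\subset V$, let $\cE_Y=\{E\cap Y:E\in\cE\}$. A subset of $Y$ that splits $\cE_Y$ would also split $\cE$, so no such subset exists. By induction, there are $C_0\ge1$ and $0<\theta_0<1$ such that, for all these $Y$ and all $j\ge0$, every $\cE_Y$-sum of size $2^j$ has cost at most
\begin{equation}\label{eq:ind}
C_0\,2^{|\cE_Y|j}\theta_0^j .
\end{equation}
Set
\[
\zeta=L^{-v}(1-\theta_0),\qquad k_0=\Big\lfloor\frac{\zeta k}{4v}\Big\rfloor,\qquad M=2^{Lk_0},\qquad K=L(k-k_0).
\]

\emph{Step 1: random alignment.} Fixing the first $k_0$ bits of every index writes $\T=\sum_{\alpha=1}^M\T_\alpha$. Each block $\T_\alpha$ is a sum over the remaining $K$ bits. Independently for each block, assign these bits to the positions $1,\dots,K$ by a uniformly random bijection. Then
\[
\T_\alpha=\sum_{\omega\in\{0,1\}^K}w_\alpha(\omega)\bigotimes_{d\in V}\bu_\alpha^{(d)}(\omega).
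\]
Let $e_\alpha(t)\in\cE$ name the index to which position $t$ belongs in block $\alpha$. The factor $\bu_\alpha^{(d)}$ does not depend on $\omega_t$ unless $d\in e_\alpha(t)$. Each labeling $e_\alpha$ is uniform among the balanced labelings, meaning those that use all members of $\cE$ equally often.

\emph{Step 2: aggregation.} Independently for each $\alpha$, choose signs $(\sigma_{\alpha,d})_{d\in V}$ uniformly subject to having product $1$. Fix $d_1\in V$ and define
\[
\mathbf y_{d_1}(\omega)=\sum_\alpha\sigma_{\alpha,d_1}w_\alpha(\omega)\bu_\alpha^{(d_1)}(\omega),\qquad
\mathbf y_d(\omega)=\sum_\alpha\sigma_{\alpha,d}\bu_\alpha^{(d)}(\omega)\quad(d\ne d_1).
\]
Expanding the product gives the exact identity
\begin{equation}\label{eq:agg}
\T=\sum_\omega\bigotimes_{d\in V}\mathbf y_d(\omega)-\sum_{\boldsymbol\alpha}\mathcal J_{\boldsymbol\alpha},\qquad
\mathcal J_{\boldsymbol\alpha}=\pm\sum_\omega w_{\alpha_{d_1}}(\omega)\bigotimes_{d\in V}\bu_{\alpha_d}^{(d)}(\omega),
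\end{equation}
where $\boldsymbol\alpha=(\alpha_d)$ ranges over the nonconstant tuples in $[M]^V$. For fixed $d$, the signs $\sigma_{\alpha,d}$ are independent and uniform, so $\mathbb E\|\mathbf y_d(\omega)\|^2\le M$. Since $pv<2$, the inequalities of H\"older and Jensen give
\[
\mathbb E\prod_d\|\mathbf y_d(\omega)\|^p\le\prod_d\big(\mathbb E\|\mathbf y_d(\omega)\|^{pv}\big)^{1/v}\le M^{pv/2}.
\]
The first sum in \eqref{eq:agg} therefore has expected cost at most $2^K(1+M^{pv/2})$.

\emph{Step 3: cross terms.} Fix a nonconstant $\boldsymbol\alpha$. Divide $V$ into $\{d:\alpha_d=\alpha_{d_1}\}$ and its complement. Both parts are nonempty, and they use disjoint sets of blocks. This bipartition does not split $\cE$, so some $E_0\in\cE$ is disjoint from one part. Call that part $X$ and the other part $Y$.

For $E\in\cE$, let $Z_E$ count the positions that have label $E_0$ in every block used by $X$ and label $E$ in every block used by $Y$. These sets of positions are disjoint for different $E$. In $\mathcal J_{\boldsymbol\alpha}$, the bit at such a position can affect only the factors of the modes in $E\cap Y$.

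Put $j=\min_EZ_E$. Select $j$ such positions for each member of $\cE_Y$, and fix all other bits. The factors in $X$ become constant, and what remains on $Y$ is an $\cE_Y$-sum of size $2^j$. Summing \eqref{eq:ind} over the values of the fixed bits gives
\[
\Cp(\mathcal J_{\boldsymbol\alpha})\le C_02^K\theta_0^{\,j}\le C_02^K\sum_{E\in\cE}\theta_0^{Z_E}.
\]
If all labels were independent and uniform, each position would contribute to $Z_E$ independently with probability at least $L^{-v}$. We would then have $\mathbb E\theta_0^{Z_E}\le(1-\zeta)^K$. Such a labeling is balanced with probability at least $(K+1)^{-L}$, because the balanced vector of counts is the most likely one. The tuple $\boldsymbol\alpha$ involves at most $v$ labelings. Conditioning them to be balanced gives
\[
\mathbb E\,\Cp(\mathcal J_{\boldsymbol\alpha})\le C_0L\,2^K(K+1)^{Lv}e^{-\zeta K}.
\]

\emph{Step 4: total cost.} There are at most $M^v\le e^{\zeta Lk/4}$ cross terms, and $K\ge Lk/2$. Their total expected cost is therefore $O(2^K)$. Some choice of bijections and signs now gives
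\[
\Cp(\T)\lesssim2^KM^{pv/2}=2^{Lk}M^{-(1-pv/2)}\lesssim2^{Lk}\theta^k,\qquad\theta=2^{-L\zeta(1-pv/2)/(4v)}<1 .
\]
This completes the induction.

\emph{Part (c).} Let $\mathbf x_1,\dots,\mathbf x_D$ be unit vectors, and put $a_d(i)=|\langle\bu^{(d)}(i),\mathbf x_d\rangle|$. As a function of the indices that $d$ sees, $a_d$ has $\ell_2$ norm at most $1$. Any two or more nonnegative sequences satisfy $\sum_t\prod_db_d(t)\le\prod_d\|b_d\|_2$. Apply this to one index at a time, replacing each function that sees the index by its $\ell_2$ norm in that index. We obtain the following case of Finner's inequality \cite{finner}:
\begin{equation}\label{eq:finner}
|\langle\T,\mathbf x_1\circ\cdots\circ\mathbf x_D\rangle|\le\sum_i\prod_da_d(i)\le1 .
\end{equation}
Every decomposition thus has $\sum_rs_r\ge\|\T\|^2=n^L$, and the given one attains this value.

Now suppose that all $|E|\ge3$ and that equality holds throughout \eqref{eq:finner}. Sum over $i_E$ last. For three or more sequences of norm at most $1$, the equality $\sum_t\prod_db_d(t)=1$ forces all of them to be the same point mass. Since any $E$ can come last, only one $i$ contributes to \eqref{eq:finner}. Hence $\mathbf x_1\circ\cdots\circ\mathbf x_D$ is proportional to one of the original components. Every nonzero component of a decomposition with $\sum_rs_r=n^L$ must attain equality after normalization. The original components are linearly independent, so all $n^L$ of them must occur. \qed

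\subsection*{B. Proof of Theorem~\ref{th:manifold}}
The array has $O(\Delta^{bD}n^\ell)$ nonzero entries, so we may assume that $n$ is large. Cut $[0,n]^\ell$ into $O(n^{\ell/2})$ cubes of side $N\asymp\sqrt n$. On each cube $Q$, Taylor's theorem places $x\mapsto n\pi(x/n)$ within $O(\Delta)$ of an affine map $\Pi=(\Pi_1,\dots,\Pi_D)$ with Lipschitz constant $O(\Delta)$. Assign each nonzero entry to one cube for which it lies within $O(\Delta)$ of $\Pi(Q)$. We bound the cost of the entries assigned to a single cube.

Let $\cE$ consist of all subsets of $[D]$ of size $\lceil D/2\rceil$, and put $L=|\cE|$. No set splits $\cE$, because one side of every bipartition has at least this size. Since $\ell>b\lfloor D/2\rfloor$, for each $E\in\cE$ there is a unit vector $\xi_E\in\R^\ell$ annihilated by the linear parts of all $\Pi_d$ with $d\notin E$.

Put $k=\lfloor(\log_3N)/L\rfloor$. Let $E_0,\dots,E_{Lk-1}$ list each member of $\cE$ exactly $k$ times, and define
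\[
P(\omega)=\sum_{t=0}^{Lk-1}\omega_t3^t\xi_{E_t},\qquad\omega\in\{0,1\}^{Lk}.
\]
These points have norm at most $N/2$. If $t$ is the last position at which $\omega$ and $\omega'$ differ, then $|P(\omega)-P(\omega')|\ge3^t-(3^t-1)/2\ge1$.

Take a $1$-net of $Q$ with $O(N^\ell)$ points, and choose $y$ uniformly from the concentric cube of side $3N$. A given net point lies at distance less than $1/2$ from some $y+P(\omega)$ with probability $\asymp2^{Lk}/N^\ell$, because the admissible $y$ form $2^{Lk}$ disjoint balls inside that cube. By independent sampling and a union bound, some $O(N^\ell2^{-Lk}\log N)$ base points $y$ cover the whole net in this way.

Every entry assigned to $Q$ therefore has an index $(z_1,\dots,z_D)$ of the form
\[
z_d=\lfloor\Pi_d(y+P(\omega))\rfloor+h_d,\qquad h_d\in\Z^b,\quad|h_d|\lesssim\Delta,
\]
where the floor is taken in each coordinate. Give the value of the entry to one such triple $(y,h,\omega)$, and give coefficient zero to all unused triples. For fixed $(y,h)$, the index $z_d$ does not depend on $\omega_t$ unless $d\in E_t$. The sum over $\omega$ is thus an $\cE$-sum of size $2^k$, whose factors are coordinate vectors. By Theorem~\ref{th:pattern}(b), it costs $O(2^{(L-c_1)k})$ for some $c_1>0$.

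There are $O(\Delta^{bD})$ offsets $h$. Summing over offsets, base points and cubes gives
\[
\Cp(\T)\lesssim\Delta^{bD}n^\ell\,2^{-c_1k}\log n .
\]
Since $2^k\asymp n^{1/(2L\log_23)}$, the theorem follows. \qed

\subsection*{C. Upper Bounds in Proposition~\ref{pr:base} and Theorem~\ref{th:edge}}
\emph{Dyadic layers.} By a partition of unity, $f$ is a smooth compactly supported function plus finitely many terms $a\mathbf 1_{\{x_D>\varphi(x')\}}$, each in suitably permuted and reflected coordinates. Here $x'=(x_1,\dots,x_{D-1})$, and we may take $a$ and $\varphi$ smooth and compactly supported.

Let $\Theta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\lambda$ be a power of two. Replacing the indicator by $\Theta(\lambda(x_D-\varphi(x')))$ causes squared error $O(1/\lambda)$. The result is a smooth function independent of $\lambda$, plus the layers
\[
f_\mu(x)=a(x)\,\varrho\big(\mu(x_D-\varphi(x'))\big),\qquad\mu=2,4,\dots,\lambda,
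\]
where $\varrho(t)=\Theta(t)-\Theta(t/2)$ is supported in $[0,2]$.

\emph{Wave packets.} Fix a real $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\Z}\chi(t-j)^2=1$, and put $n=\sqrt\mu$. The functions
\[
(n/2\pi)^{1/2}\chi(nt-j)e^{\mathrm ik(nt-j)},\qquad(j,k)\in\Z^2,
\]
form a Parseval frame of $L^2(\R)$, by Fourier series on each window. In particular, the map from coefficients to functions is a contraction. In the product frame, the coefficients of $f_\mu$ are
\[
F_{j,k}=(2\pi n)^{-D/2}\int f_\mu\Big(\frac{j+y}n\Big)\prod_d\chi(y_d)\,e^{-\mathrm ik\cdot y}\,dy,\qquad j,k\in\Z^D .
\]
They vanish unless $|j'|\lesssim n$ and $|j_D-n\varphi(j'/n)|\lesssim1$, which leaves $O(n^{D-1})$ values of $j$.

Replace $y_D$ by the variable $t=n\big(j_D+y_D-n\varphi(j'/n)-\nabla\varphi(j'/n)\cdot y'\big)$. The argument of $\varrho$ becomes $t-e(y')$, where the Taylor remainder $e$ and each of its derivatives are bounded uniformly in $n$ and $j$. Apart from the exponential, the integrand therefore has uniformly bounded support and derivatives in $(y',t)$. The Jacobian is $1/n$. Up to a constant, the phase $k\cdot y$ equals $(k'+k_D\nabla\varphi(j'/n))\cdot y'+k_Dt/n$. Integration by parts gives, for every $A>0$,
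\begin{equation}\label{eq:coef}
|F_{j,k}|\lesssim_A\mu^{-(D+2)/4}(1+\rho_{j,k})^{-A},\qquad\rho_{j,k}=|k'+k_D\nabla\varphi(j'/n)|+|k_D|/n .
\end{equation}

For $\Delta\ge1$, let $g_\mu$ keep the terms with $\rho_{j,k}\le\Delta$. For each $j$, there are $O(n\Delta^D)$ such $k$. Summing \eqref{eq:coef} shows that $g_\mu$ has $O(\Delta^D\mu^{D/2})$ components, penalty $O(\mu^{\beta(p)})$, and
\[
\|f_\mu-g_\mu\|\lesssim_A\mu^{-1/2}\Delta^{-A}\qquad\text{for every }A.
\]
The smooth terms satisfy the same three bounds with $\mu=1$, using the frame with $n=1$ and keeping $|k|\le\Delta$.

\emph{The benchmark.} Take $\Delta=(\lambda/\mu)^{1/4}$ and $A=4$. The sums over $\mu$ are geometric, since $\beta(p)\ge(D-2)/4>0$. They give error $O(\lambda^{-1/2})$, rank $O(\lambda^{D/2})$ and penalty $O(\lambda^{\beta(p)})$. Choosing $\lambda$ comparable to a large multiple of $1/\varepsilon$ proves the upper bounds of Proposition~\ref{pr:base}.

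\emph{Pruning for odd $D$.} Regard the coefficients of $g_\mu$ as an array whose mode $d$ is indexed by $(j_d,k_d)\in\Z^2$. Define
\begin{equation}\label{eq:pi}
\pi_d(x',\tau)=\big(x_d,-\tau\partial_d\varphi(x')\big)\quad(d<D),\qquad\pi_D(x',\tau)=\big(\varphi(x'),\tau\big).
\end{equation}
Each retained index lies within $O(\Delta)$ of $n\pi(j'/n,k_D/n)$. Here $j'/n$ lies in a fixed cube and $|k_D/n|\le\Delta$. After this domain is rescaled to $[0,1]^D$, the first and second derivatives of $\pi$ are $O(\Delta)$.

Apply Theorem~\ref{th:manifold} with $\ell=D$ and $b=2$ to the array divided by a constant times $\mu^{-(D+2)/4}$. Let $c_2\le1$ be the resulting exponent. Mapping back to functions gives a decomposition of $g_\mu$ with
\[
O(\Delta^{2D}\mu^{D/2-c_2/2})\ \text{components and penalty}\ O(\Delta^{2D}\mu^{\beta(p)-c_2/2}).
\]
The smooth terms satisfy these bounds without pruning. Now use $\Delta=\lambda^{c_2/(8D)}$ for all $\mu$, and take $A\ge8D/c_2$. The total truncation error is $O(1/\lambda)$. Since $\beta(p)\ge3/4>c_2/2$, both sums over $\mu$ are dominated by $\mu=\lambda$. This proves Theorem~\ref{th:edge}(a) with $c=c_2/4$. \qed

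\subsection*{D. Lower Bounds in Proposition~\ref{pr:base} and Theorem~\ref{th:edge}}
Use the point and coordinates of Definition~\ref{def:nondeg}, and denote the point by $(x_0',\varphi(x_0'))$. Let $\|f-g\|^2\le\varepsilon$, where $g$ has $R$ components with weights $s_r$. Put $\lambda=c_1/\varepsilon$, $h=c_0/\lambda$ and $\delta=c_0\lambda^{-1/2}$. The small constant $c_0$ is chosen first and $c_1$ afterwards.

\emph{Isolating the edge.} With $\mathbf e_D$ the last coordinate vector, define
\[
G(x)=g(x)-g(x-h\mathbf e_D),\qquad S(x)=a(x)\big(\mathbf 1_\Omega(x)-\mathbf 1_\Omega(x-h\mathbf e_D)\big).
\]
Then $G$ has $R$ components with weights at most $2s_r$. The same difference applied to $f$ equals $S$ up to $O(h)$ in $L^2$, and $\|S\|^2\lesssim h$. For small $\varepsilon$, it follows that
\begin{equation}\label{eq:GS}
\|G-S\|\lesssim(c_1/\lambda)^{1/2},\qquad\|G\|\lesssim\lambda^{-1/2}.
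\end{equation}
Near the chosen point, $S=\pm a\mathbf 1_{\{0<x_D-\varphi(x')<h\}}$ almost everywhere.

\emph{Test functions.} Let $\psi_{y,\xi}(t)=\delta^{-1/2}\mathbf 1_{\{|t-y|\le\delta/2\}}e^{\mathrm i\lambda\xi(t-y)}$. Plancherel's theorem gives, for $u\in L^2(\R^j)$,
\begin{equation}\label{eq:planch}
\int_{(\R^2)^j}|\langle u,\psi_{z_1}\circ\cdots\circ\psi_{z_j}\rangle|^2\,dz=(2\pi/\lambda)^j\|u\|^2 .
\end{equation}
Let $\theta=(x',\tau)$ range over a small fixed neighborhood $U$ of $(x_0',1)$. With the maps \eqref{eq:pi}, put $W_\theta=\psi_{\pi_1(\theta)}\circ\cdots\circ\psi_{\pi_D(\theta)}$. This function is supported on the cube $Q$ of side $\delta$ centered at $P=(x',\varphi(x'))$. Its phase at a point $z$ is $\lambda\tau\nu\cdot(z-P)$, where $\nu=(-\nabla\varphi(x'),1)$.

The part of $Q$ where $S\ne0$ has volume $\gtrsim\delta^{D-1}h$, and on it $|\nu\cdot(z-P)|\le h+O(\delta^2)$. Choose $c_0$ so that the phase there has modulus at most $1$. Since $a$ has constant sign and is bounded away from zero nearby,
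\[
|\langle S,W_\theta\rangle|\gtrsim\delta^{D/2-1}h\asymp\lambda^{-(D+2)/4}.
\]
For any $F\in L^2$, Plancherel's theorem in $\tau$ and Cauchy--Schwarz on the hyperplanes normal to $\nu$ give $\int|\langle F,W_\theta\rangle|^2d\tau\lesssim(\lambda\delta)^{-1}\|F\mathbf 1_Q\|^2$. Integrating in $x'$ yields
\[
\int_U|\langle F,W_\theta\rangle|^2d\theta\lesssim\lambda^{-1}\delta^{D-2}\|F\|^2\lesssim\lambda^{-D/2}\|F\|^2 .
\]
Apply this to $F=G-S$. By \eqref{eq:GS}, for small enough $c_1$,
\begin{equation}\label{eq:mass}
\int_U|\langle G,W_\theta\rangle|\,d\theta\gtrsim\lambda^{-(D+2)/4}.
\end{equation}

We will also need the differential of \eqref{eq:pi} at $(x_0',1)$. It sends $(\dot x,\dot\tau)$ to
\begin{equation}\label{eq:diff}
\big(\dot x_d,-\dot\tau\mathbf h_d-(\mathbf H\dot x)_d\big)\ \text{in mode }d<D,\qquad(\mathbf h\cdot\dot x,\dot\tau)\ \text{in mode }D.
\end{equation}
For a set of modes $\fD$, write $\pi_\fD=(\pi_d)_{d\in\fD}$.

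\em\emph{}\rm\emph{Even $D=2m$.} By \eqref{eq:diff}, the kernels of the differentials of $\pi_{[m]}$ and $\pi_{[D]\setminus[m]}$ correspond to the kernels of the matrix in Definition~\ref{def:nondeg} and of its transpose. Both maps are thus diffeomorphisms onto their images when $U$ is small. Cauchy--Schwarz and \eqref{eq:planch} give
\[
\int_U|\langle u\circ u',W_\theta\rangle|\,d\theta\lesssim\lambda^{-D/2}\qquad\text{for unit }u,u'\in L^2(\R^m).
\]
Let $\sigma_i$ be the nonzero singular values of the unfolding of $G$ along $[m]$. Then \eqref{eq:mass} gives $\sum_i\sigma_i\gtrsim\lambda^{(D-2)/4}$, and \eqref{eq:GS} gives $\sum_i\sigma_i^2\lesssim1/\lambda$. For $0\le p\le1$, H\"older's inequality yields
\[
\sum_i\sigma_i^p\ge\Big(\sum_i\sigma_i\Big)^{2-p}\Big(\sum_i\sigma_i^2\Big)^{p-1}\gtrsim\lambda^{\beta(p)}.
\]
The case $p=0$ bounds $R$, and \eqref{eq:unfold} bounds the penalty for $p>0$. This completes the proof of Proposition~\ref{pr:base}.

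\emph{Odd $D=2m+1$: the nuclear norm.} We claim that, for a suitable $U$, all nonnegative $A_1,\dots,A_D\in L^2(\R^2)$ satisfy
\begin{equation}\label{eq:lw}
I:=\int_U\prod_{d=1}^DA_d(\pi_d(\theta))\,d\theta\lesssim\prod_{d=1}^D\|A_d\| .
\end{equation}
Let $\fD,\fD'\subset[2m]$ have $\kappa_\fD\ne\kappa_{\fD'}$. Then $\mathbf h\ne0$, so $\pi_D$ is a submersion. Choose coordinates $\theta=\theta(\eta,y)$ with $\eta=\pi_D(\theta)$ and $y\in\R^{D-2}$, and let $U$ be a small box in these coordinates. Write $\theta'=\theta(\eta,y')$. Cauchy--Schwarz in $\eta$ gives
\begin{equation}\label{eq:cs}
I^2\lesssim\|A_D\|^2\int\prod_{d\le2m}A_d(\pi_d(\theta))A_d(\pi_d(\theta'))\,d\eta\,dy\,dy'.
\end{equation}

Consider the map $(\eta,y,y')\mapsto(\pi_\fD(\theta),\pi_{\fD'}(\theta'))$ between spaces of dimension $4m$. By \eqref{eq:diff}, a tangent vector annihilated by $\pi_\fD$ has
\[
\dot x_\fD=0,\qquad\dot x_{\bar\fD}=-\dot\tau(\mathbf H_{\fD,\bar\fD})^{-1}\mathbf h_\fD,
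\]
so its image in mode $D$ is $(-\kappa_\fD\dot\tau,\dot\tau)$. The same holds for $\fD'$. A kernel vector of our map consists of two such vectors with the same image in mode $D$. Since $\kappa_\fD\ne\kappa_{\fD'}$, both must vanish. The map is therefore a diffeomorphism onto its image on a small box.

Symmetry of $\mathbf H$ gives $\kappa_{\bar\fD}=\kappa_\fD$ and $\kappa_{\bar\fD'}=\kappa_{\fD'}$. Hence $(\eta,y,y')\mapsto(\pi_{\bar\fD}(\theta),\pi_{\bar\fD'}(\theta'))$ is also a diffeomorphism onto its image. Divide the factors in \eqref{eq:cs} between these two maps, apply Cauchy--Schwarz, and change variables. Each $A_d$ with $d\le2m$ occurs twice, so the integral is $\lesssim\prod_{d\le2m}\|A_d\|^2$. This proves \eqref{eq:lw}.

For unit factors $u_d$, take $A_d(z)=|\langle u_d,\psi_z\rangle|$. By \eqref{eq:planch} and \eqref{eq:lw},
\[
\int_U|\langle u_1\circ\cdots\circ u_D,W_\theta\rangle|\,d\theta\lesssim\lambda^{-D/2}.
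\]
Summing over the components of $G$ and using \eqref{eq:mass} gives $\sum_rs_r\gtrsim\lambda^{D/2-(D+2)/4}=\lambda^{\beta(1)}$. Proposition~\ref{pr:base} supplies the matching upper bound.

\emph{Odd $D$: the rank.} We may assume $\kappa_\fD\ne0$, so $\mathbf h_\fD\ne0$. This vector can replace some column $j$ of $\mathbf H_{\fD,\bar\fD}$ while keeping the matrix invertible. Fixing $x_j$ in a small interval about its value at the chosen point thus gives slices that satisfy the even condition in $D-1$ variables, with uniform constants. By Fubini's theorem and Markov's inequality, one of these slices satisfies both bounds in \eqref{eq:GS}. The even case used only those bounds and the local form of $S$. Slicing does not increase the rank, so $R\gtrsim\lambda^{(D-1)/2}$. \qed

\subsection*{E. Proof of Corollary~\ref{co:model}}
The factors in a minimizing sequence are bounded, so a subsequence converges weakly. The outer products then converge weakly too, as one sees by testing against product functions. Weak lower semicontinuity of norms gives a minimizer. By the equality case of the arithmetic--geometric mean inequality, each of its components has factors of equal norm. Its variational penalty is therefore $\sum_rs_r^p$.

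Comparison with the balanced form of the approximation in Theorem~\ref{th:edge}(a) shows that the minimum is $O(\varepsilon)$. Hence the squared error is $O(\varepsilon)$, and $\sum_rs_r^p\lesssim\varepsilon^{-\beta(p)+c}$.

Vary one positive weight $s$, keeping its factors balanced and their directions fixed. The second derivative of the objective is $2-\gamma p(1-p)s^{p-2}$, and it must be nonnegative. Thus $s\gtrsim\gamma^{1/(2-p)}$. The number of nonzero components is at most a constant times
\[
\varepsilon^{-\beta(p)+c}\gamma^{-p/(2-p)}=\varepsilon^{-(2\beta(p)+p-2c)/(2-p)}=\varepsilon^{-D/2+2c/(2-p)}\le\varepsilon^{-D/2+c}.
\]
\qed

\subsection*{F. Proof of Proposition~\ref{pr:plane}}
The support lies in a translate of $\Lambda=\{z\in\Z^3:z_1+z_2+z_3=0\}$. Any two of the vectors $(0,1,-1)$, $(-1,0,1)$ and $(1,-1,0)$ form a basis of $\Lambda$. Let $K$ be the least multiple of $6$ with $2^K(18/17)^{K/2}\ge n^2$. Then $2^K\lesssim n^{1.921}$.

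At each scale $2^s$, $0\le s<K/2$, take $2^s$ times two of the three vectors, omitting each vector equally often. Reading off binary digits shows that the subset sums of these $K$ vectors represent every class of $\Lambda/2^{K/2}\Lambda$ exactly once. They have diameter $O(2^{K/2})$. The support is therefore covered by $M\lesssim n^2/2^K\le(18/17)^{K/2}$ disjoint translates of this set. Each translate gives a block indexed by $K$ bits, and each bit is unseen by exactly one mode.

Align the blocks randomly as in Step 1 of Section A. Write block $\alpha$ as $\sum_\omega\mathbf a_\alpha\circ\mathbf b_\alpha\circ\mathbf c_\alpha$, with the coefficients absorbed in $\mathbf a_\alpha(\omega)$. Let $\mathbf a,\mathbf b,\mathbf c$ be the sums of these factors over $\alpha$. Then
\[
\T=\sum_\omega\mathbf a\circ\mathbf b\circ\mathbf c-\sum_{\alpha\ne\alpha'}\sum_\omega\mathbf a_\alpha\circ\mathbf b_{\alpha'}\circ\mathbf c-\sum_{\alpha\ne\alpha'}\sum_\omega\mathbf a_\alpha\circ\mathbf b_\alpha\circ\mathbf c_{\alpha'} .
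\]
In a cross term of the first kind, let $Z$ count the positions unseen both by mode $1$ of block $\alpha$ and by mode $2$ of block $\alpha'$. Along these bits the first two factors change only by scalars, so the term has rank at most $2^{K-Z}$. For independent labels, each position is counted with probability $1/9$. Conditioning on balance as in Step 3 gives $\mathbb E2^{-Z}\le(K+1)^6(17/18)^K$. Terms of the second kind are treated in the same way, using modes $1$ and $3$. Some alignment thus gives
\[
\operatorname{rank}\T\le2^K\big(1+2M^2(K+1)^6(17/18)^K\big)\lesssim2^KK^6\lesssim n^{1.93}.
\]
\qed

\end{document}
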